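# A Short Proof of Two Convex Hull Descriptions Arising in Cut Generation with Multivariate Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Küçükyavuz and Noyan described the convex hulls of two mixed-integer sets, each of which linearizes a single shortfall term over the unit simplex. We give short proofs of both descriptions. Cutting the scalarization vector at a quantile leads to an explicit representation of each fractional point as a convex combination of two feasible points. The argument needs no list of extreme points, no duality and no projection. It also shows that the bound $\beta\ge0$ on the binary variable must be added to each description in one degenerate case, and it extends to arbitrary finite bounds on the value-at-risk and shortfall variables.

*Keywords*: integer programming; convex hull; conditional value-at-risk; stochastic dominance; cut generation

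## 1. Introduction

Decision problems with several random criteria often require the outcome of a decision to be preferable to a benchmark for a whole family of weightings of the criteria. Homem-de-Mello and Mehrotra (2009) study this requirement for second-order stochastic dominance (SSD), and Noyan and Rudolf (2013) study it for conditional value-at-risk (CVaR). In both settings, a violated weighting is found by solving a mixed-integer program in which shortfall terms are linearized with binary variables and big-M constraints.

Küçükyavuz and Noyan (2016) strengthen these programs by analyzing one shortfall term at a time, with the weights ranging over the unit simplex. Their main polyhedral results are complete linear descriptions of two convex hulls, one for CVaR (their Theorem 3.2) and one for SSD (their Theorem 4.1). Our references to their numbering follow the manuscript of August 14, 2014. Each proof lists the extreme points and then shows, through nested cases on an arbitrary objective vector, that all optimal points satisfy one of the inequalities at equality.

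The closest later work comes from formulations for neural networks. Anderson et al. (2020) give an ideal formulation for the maximum of two affine functions over a product of simplices. After a change of variables, this setting includes both sets above, apart from degenerate data. They start from the extended formulation of Balas (1998), project it by means of value functions, and apply Lagrangian duality. They then show that a relaxation of the projection is exact for two affine functions, and solve the resulting transportation problems in closed form. For box domains, Anderson et al. (2019) use Fourier–Motzkin elimination followed by a redundancy argument, and Tjandraatmadja et al. (2020) use submodularity to obtain the hull without the binary variable.

In this paper, we prove the two theorems of Küçükyavuz and Noyan directly from one elementary identity. Given a point that satisfies the proposed inequalities, we split its weight vector into a part of mass $\beta$ and a part of mass $1-\beta$. In the CVaR case, two of the inequalities then say precisely that the two parts, once rescaled, give feasible points. In the SSD case, one interpolation along a segment is needed first.

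The ingredients are familiar. The split is the greedy solution of a continuous knapsack problem (Dantzig, 1957), and it also underlies the closed-form solution of Anderson et al. (2020). The interpolation plays the role of their exactness argument for two affine functions. Writing a point as a combination of one point from each side of a disjunction is the idea behind Balas's formulation. The simplification is that the split can be substituted directly into the inequalities. We never need to know that it is optimal for any problem, so the value functions, the duals and the projection all disappear. The results of Anderson et al. (2020) are more general, and we do not reprove them.

In the next section, we prove the splitting lemma. Sections 3 and 4 contain the proofs for CVaR and SSD, respectively. Section 5 extends the argument to tighter bounds, and Section 6 concludes.

## 2. Basic Definitions and a Splitting Lemma

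We write $[d]=\{1,\dots,d\}$, $[t]_+=\max(t,0)$, and $\Delta=\{\mathbf c\in\mathbb R^d_+:\sum_j c_j=1\}$. Sums over $j$ run over $[d]$ unless stated otherwise. The *mass* of a nonnegative vector is the sum of its entries, and $e_k$ is the $k$th unit vector.

**Lemma 2.1** *Let $\mathbf x\in\mathbb R^d$, $\mathbf c\in\Delta$ and $\beta\in[0,1]$. There exist an index $k\in[d]$ and a splitting $\mathbf c=\mathbf c'+\mathbf c''$ into nonnegative vectors of masses $\beta$ and $1-\beta$ such that*

$$\sum_j[x_k-x_j]_+c_j=\beta x_k-\mathbf x^\top\mathbf c',\qquad \sum_j[x_j-x_k]_+c_j=\mathbf x^\top\mathbf c''-(1-\beta)x_k. \tag{1}$$

*Proof.* Relabel so that $x_1\le\dots\le x_d$, and let $k$ be the first index with $c_1+\dots+c_k\ge\beta$. Put

$$\mathbf c'=\Big(c_1,\dots,c_{k-1},\ \beta-\sum_{j<k}c_j,\ 0,\dots,0\Big),\qquad \mathbf c''=\mathbf c-\mathbf c'.$$

Both vectors are nonnegative. For every $j$ we have $[x_k-x_j]_+c_j=(x_k-x_j)c'_j$ and $[x_j-x_k]_+c_j=(x_j-x_k)c''_j$. Summing over $j$ gives (1). □

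**Remark 2.1** *Let a random variable take the value $x_j$ with probability $c_j$, and let $\beta>0$. Then $x_k$ is its value-at-risk at level $\beta$, and $\mathbf x^\top\mathbf c'/\beta$ is its lower-tail CVaR. The first identity in (1) is thus the standard relation between these two quantities (Rockafellar and Uryasev, 2002).*

## 3. The Linearization Polytope for Multivariate CVaR Constraints

In this section, we consider the shortfall $[z-\mathbf x^\top\mathbf c]_+$, where $z$ represents a value-at-risk and $\mathbf x$ is one realization of the outcome vector. Suppose that $0\le x_j\le M_z$ for all $j\in[d]$, and let $M_v=M_z-\min_jx_j$ and $M_\delta=\max_jx_j$. Let $\mathcal Q$ be the set of points $(\mathbf c,v,\delta,\beta,z)$ satisfying

$$v-\delta=z-\mathbf x^\top\mathbf c, \tag{2}$$

$$\mathbf c\in\Delta,\quad v\ge0,\quad\delta\ge0, \tag{3}$$

$$v\le M_v\beta,\quad \delta\le M_\delta(1-\beta), \tag{4}$$

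$$0\le z\le M_z,\quad\beta\in\{0,1\}. \tag{5}$$

We first verify the inequalities of Küçükyavuz and Noyan, by the same check as theirs.

**Proposition 3.1** *For every $k\in[d]$, the following inequalities are valid for $\mathcal Q$:*

$$v\le\sum_j[x_k-x_j]_+c_j+(M_z-x_k)\beta, \tag{6}$$

$$\delta\le\sum_j[x_j-x_k]_+c_j+x_k(1-\beta). \tag{7}$$

*Proof.* If $\beta=1$, then $\delta=0$, so (7) holds. Also $v=\sum_j(x_k-x_j)c_j+z-x_k$, so (6) follows from $z\le M_z$. If $\beta=0$, then $v=0$, so (6) holds. Also $\delta=\sum_j(x_j-x_k)c_j+x_k-z$, so (7) follows from $z\ge0$. □

**Theorem 3.1** *Suppose that $0\le x_j\le M_z$ for all $j\in[d]$. Then $\operatorname{conv}(\mathcal Q)$ is the solution set of (2), (3), the inequalities (6)–(7) for $k\in[d]$, and $0\le\beta\le1$. The bound $\beta\ge0$ can be omitted if $\min_jx_j<M_z$, and the bound $\beta\le1$ can be omitted if $\max_jx_j>0$.*

*Proof.* Inequality (6) for a smallest $x_k$ and inequality (7) for a largest $x_k$ are the two constraints (4). Since $v,\delta\ge0$, this proves the last assertion. By Proposition 3.1, it remains to show that every solution $(\mathbf c,v,\delta,\beta,z)$ of the system lies in $\operatorname{conv}(\mathcal Q)$.

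Take $k,\mathbf c',\mathbf c''$ from Lemma 2.1, and set

$$z'=\mathbf x^\top\mathbf c'+v,\qquad z''=\mathbf x^\top\mathbf c''-\delta. \tag{8}$$

Then $z'+z''=z$ by (2). By (1), inequalities (6) and (7) for this $k$ read $z'\le M_z\beta$ and $z''\ge0$. Since $0\le x_j\le M_z$ and $v,\delta\ge0$, we also have $z'\ge0$ and $z''\le M_z(1-\beta)$. In particular, $0\le z\le M_z$, so the point lies in $\mathcal Q$ if $\beta\in\{0,1\}$. Otherwise, it equals

$$\beta\left(\frac{\mathbf c'}{\beta},\ \frac v\beta,\ 0,\ 1,\ \frac{z'}\beta\right)+(1-\beta)\left(\frac{\mathbf c''}{1-\beta},\ 0,\ \frac\delta{1-\beta},\ 0,\ \frac{z''}{1-\beta}\right). \tag{9}$$

Both points in (9) belong to $\mathcal Q$. They satisfy (2) by (8), and (3) by the masses of $\mathbf c'$ and $\mathbf c''$. They satisfy (4) because the given point does, and (5) by the bounds on $z'$ and $z''$. □

**Remark 3.1** *Küçükyavuz and Noyan assume $\max_jx_j>0$, and their Theorem 3.2 lists no bounds on $\beta$. Theorem 3.1 therefore gives exactly their statement unless $x_1=\dots=x_d=M_z$. In that case the bound $\beta\ge0$ has to be added, because $(e_1,0,0,-1,M_z)$ satisfies (2), (3), (6) and (7).*

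## 4. The Linearization Polytope for Multivariate SSD Constraints

We now consider the shortfall $[\mathbf a^\top\mathbf c]_+$, where $\mathbf a\in\mathbb R^d$ is the difference between a benchmark realization and an outcome realization. Suppose that $D^+=\{j:a_j\ge0\}$ and $D^-=\{j:a_j<0\}$ are both nonempty, and let $\bar M_v=\max_ja_j$ and $\bar M_\delta=-\min_ja_j$. Let $\mathcal S$ be the set of points $(\mathbf c,v,\delta,\beta)$ satisfying (3), $\beta\in\{0,1\}$, and

$$v-\delta=\mathbf a^\top\mathbf c, \tag{10}$$

$$v\le\bar M_v\beta,\quad\delta\le\bar M_\delta(1-\beta). \tag{11}$$

**Proposition 4.1** *The following inequalities are valid for $\mathcal S$:*

$$v\le\sum_j[a_j-a_k]_+c_j+a_k\beta,\qquad k\in D^+, \tag{12}$$

$$\delta\le\sum_j[a_k-a_j]_+c_j-a_k(1-\beta),\qquad k\in D^-. \tag{13}$$

*Proof.* If $\beta=1$, then $\delta=0$ and $v=\sum_j(a_j-a_k)c_j+a_k$. If $\beta=0$, then $v=0$ and $\delta=\sum_j(a_k-a_j)c_j-a_k$. Both inequalities follow in each case. □

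Only indices in $D^+$ contribute to the sum in (12), and only indices in $D^-$ contribute to the sum in (13). Hence these are the inequalities (79) and (80) of Küçükyavuz and Noyan.

**Theorem 4.1** *Suppose that $D^+$ and $D^-$ are nonempty. Then $\operatorname{conv}(\mathcal S)$ is the solution set of (3), (10), (12), (13) and $\beta\ge0$. The bound $\beta\ge0$ can be omitted if $\max_ja_j>0$.*

*Proof.* Inequality (12) for a largest $a_k$ and inequality (13) for a smallest $a_k$ are the two constraints (11). They imply $\beta\le1$, and they imply $\beta\ge0$ if $\max_j a_j>0$. They also show that every solution with $\beta\in\{0,1\}$ lies in $\mathcal S$. By Proposition 4.1, it remains to place each solution with $0<\beta<1$ in $\operatorname{conv}(\mathcal S)$.

Apply Lemma 2.1 with $\mathbf x=-\mathbf a$. By (1), the inequality indexed by $k$ reads $v\le\mathbf a^\top\mathbf c'$ if $k\in D^+$, and $\delta\le-\mathbf a^\top\mathbf c''$ if $k\in D^-$. These two inequalities are equivalent by (10). Therefore,

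$$\mathbf a^\top(\beta\mathbf c)=\beta(v-\delta)\le v\le\mathbf a^\top\mathbf c'.$$

Choose $\mathbf y$ on the segment between $\beta\mathbf c$ and $\mathbf c'$ with $\mathbf a^\top\mathbf y=v$. Like both endpoints, $\mathbf y$ has mass $\beta$ and satisfies $\mathbf 0\le\mathbf y\le\mathbf c$. By (10), $\mathbf a^\top(\mathbf c-\mathbf y)=-\delta$. Together with (11), this shows that both points on the right-hand side of

$$(\mathbf c,v,\delta,\beta)=\beta\left(\frac{\mathbf y}\beta,\ \frac v\beta,\ 0,\ 1\right)+(1-\beta)\left(\frac{\mathbf c-\mathbf y}{1-\beta},\ 0,\ \frac\delta{1-\beta},\ 0\right)$$

belong to $\mathcal S$. □

**Remark 4.1** *When $\max_ja_j>0$, this is exactly Theorem 4.1 of Küçükyavuz and Noyan. Their assumptions also allow $\max_ja_j=0$. In that case the bound $\beta\ge0$ has to be added, because $(e_k,0,0,-1)$ satisfies (3), (10), (12) and (13) for any $k\in D^+$.*

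## 5. Linearization with Tighter Bounds

The proofs of the two main theorems are now complete. In their Corollary 3.2, Küçükyavuz and Noyan also allow tighter bounds on $z$, $v$ and $\delta$, which they handle by passing to a modified polyhedron. The two arguments above combine to prove this version directly.

Let $\mathbf x\in\mathbb R^d$, real numbers $L\le U$, and constants $M_v,M_\delta\ge0$ be arbitrary. Let $\mathcal Q'$ be defined by (2)–(4), $L\le z\le U$ and $\beta\in\{0,1\}$.

**Theorem 5.1** *The set $\operatorname{conv}(\mathcal Q')$ is the solution set of (2)–(4), $L\le z\le U$, $0\le\beta\le1$, and*

$$v\le\sum_j[x_k-x_j]_+c_j+(U-x_k)\beta,\qquad k\in[d]:\ U-x_k<M_v, \tag{14}$$

$$\delta\le\sum_j[x_j-x_k]_+c_j+(x_k-L)(1-\beta),\qquad k\in[d]:\ x_k-L<M_\delta. \tag{15}$$

*Proof.* Validity follows as in Proposition 3.1, using $z\le U$ and $z\ge L$. Solutions with $\beta\in\{0,1\}$ lie in $\mathcal Q'$, so consider a solution with $0<\beta<1$. It satisfies (14) and (15) for all $k\in[d]$, since (4) implies the omitted inequalities. With Lemma 2.1 and (8), we obtain $z'+z''=z$, $z'\le U\beta$ and $z''\ge L(1-\beta)$.

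If $z'\ge\beta z$, then also $z'\ge L\beta$ and $z''\le(1-\beta)z\le U(1-\beta)$. Hence both points in (9) belong to $\mathcal Q'$.

If $z'<\beta z$, move $\mathbf c'$ along the segment toward $\beta\mathbf c$, keeping $\mathbf c''=\mathbf c-\mathbf c'$ and (8). The two vectors stay nonnegative and keep their masses. At the endpoint, (2) gives $z'=\beta z+(1-\beta)v+\beta\delta\ge\beta z$. So at some point of the segment we have $z'=\beta z$ and $z''=(1-\beta)z$, and there both points in (9) belong to $\mathcal Q'$. □

## 6. Conclusions

We have derived the convex hull descriptions of Küçükyavuz and Noyan by cutting the scalarization vector at a quantile and writing down two feasible points. The proofs identify the two degenerate cases in which $\beta\ge0$ must be listed, and they extend to tighter bounds. Like the original theorems, they concern a single shortfall term over the unit simplex. Different scenarios generally order the criteria differently, so the construction does not give the convex hull for several shortfall terms taken together.
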